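\documentclass[10pt]{amsart}
\usepackage{amssymb,enumerate,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\rb}{\bar\rho}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[A two-fifths law for model uncertainty]{Distributionally robust log-optimal investment and marginal utility pricing under stochastic volatility: a two-fifths law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider an agent with logarithmic utility who trades one asset in continuous time. The baseline is a one-factor stochastic volatility model with bounded smooth coefficients, imperfect correlation and a non-constant Merton fraction in $(0,1)$. The agent guards against all laws in a classical, non-adapted $2$-Wasserstein ball of radius $\delta$, for an $L^2$ norm on log-price paths. We show that the value falls by an explicit multiple of $\delta^{2/5}$, up to a higher-order error, and that a strategy built from GARCH-type volatility filters is optimal to this order. We also compute the $\delta^{2/5}$ correction to the Davis price of every European option with a smooth bounded payoff. For an uncorrelated baseline with constant expected return, it is the correction that a negative correlation between price and volatility would produce.
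\end{abstract}

\maketitle

\section{Introduction}

An agent who trusts a model $\P$ can find an optimal portfolio as in Merton \cite{Me} and price options by marginal utility as in Davis \cite{Da}. Ob\l\'oj and Wiesel \cite{OW} asked how these outputs change when the agent only knows that the true model lies in a Wasserstein ball of radius $\delta$ around $\P$. For one trading period they expanded the value, the portfolio and the Davis price to first order in $\delta$.

The theories of Merton and Davis are set in continuous time, and marginal utility pricing is needed because markets are incomplete. The standard source of incompleteness is stochastic volatility. In this paper we answer the three questions of \cite{OW} in such a market, for logarithmic utility, and we keep the classical Wasserstein distance. The ball then contains models which are not semimartingales, and models whose small-scale volatility is misleading about future returns.

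The expansions turn out not to be linear in $\delta$. The loss of value has exact order $\delta^{2/5}$, and we identify the constant. The loss comes from volatility timing, that is, from the dependence of the Merton fraction on the current variance; see \cite{MM} for the use of such strategies. An asymptotically optimal response is to replace the variance by an exponentially weighted average of squared smoothed returns, with explicit rates. Finally, we compute the correction of order $\delta^{2/5}$ to the Davis price. It is governed by the dependence of the option's hedge on the variance.

The results are for one asset, bounded smooth coefficients and a Merton fraction in $(0,1)$. Options have smooth bounded payoffs. We do not treat other utility functions. The constants refer to an $L^2$ norm on paths, but the exponent of the loss is the same for the uniform norm.

Section \ref{sec:base} describes the baseline problems and section \ref{sec:lit} discusses earlier work. Section \ref{sec:main} sets up the robust problems and summarises the results, which section \ref{sec:ex} illustrates. Statements and proofs follow in sections \ref{sec:value} and \ref{sec:price}. Appendix \ref{app} contains moment estimates for the filters.

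\section{The baseline investment and pricing problems}\label{sec:base}

Let $(W,B)$ be a planar Brownian motion on $[0,T]$ under $\P$, with augmented filtration $(\mathcal F_t)$. The discounted asset price is $e^X$, where $X_0=0$ and
\begin{equation}\label{eq:model}
dX_t=\big(\pi(v_t)-\tfrac12\big)v_t\,dt+\sigma_t\,dW_t,\qquad
dv_t=\nu(v_t)\big(\beta(v_t)\,dt+\rho\,dW_t+\rb\,dB_t\big).
\end{equation}
Here $\sigma=\sqrt v$ and $\rb=\sqrt{1-\rho^2}$. We often omit the argument $v_t$.

\begin{assumption}[Standing Assumption]\label{ass}
The functions $\beta,\nu,\pi$ are smooth on a compact interval $I\subset(0,\infty)$ whose interior contains $v_0$. The function $\nu$ is positive in the interior of $I$ and vanishes at its endpoints. The function $\pi$ is not constant, $0<\pi<1$, and $|\rho|<1$. The payoff $g:\R\to\R$ is smooth and bounded, with bounded derivatives of all orders.
\end{assumption}

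The variance then stays in the interior of $I$.

\subsection{Optimal investment}
The log-optimal strategy keeps the fraction $\pi(v_t)$ of wealth in the asset. With $\lambda=\pi\sigma$ and unit initial capital, its wealth and value are
\[
Z^*_t=\exp\Big(\int_0^t\lambda\,dW+\frac12\int_0^t\lambda^2ds\Big),\qquad V=\E[\log Z^*_T].
\]

\subsection{Marginal utility price}
The Davis price of $g(X_T)$ is $\hat p=\E_\Q[g(X_T)]$, where $d\Q/d\P=1/Z_T^*$. Put
\[
G(t,x,v)=\E_\Q[g(X_T)\mid X_t=x,\ v_t=v],\qquad \Delta=G_x+\rho\nu G_v/\sigma .
\]
Thus $\Delta$ is the minimum-variance hedge, in units of cash. By smooth dependence on initial conditions, $G$ has bounded derivatives of all orders. It\^o's formula gives
\begin{equation}\label{eq:KW}
\frac{g(X_T)}{Z^*_T}=\hat p+\int_0^T\frac{\sigma(\Delta-\pi G)}{Z^*}\,dW+N_T,\qquad N_t:=\int_0^t\frac{\rb\nu G_v}{Z^*}\,dB .
\end{equation}

\section{Model misspecification in dynamic markets}\label{sec:lit}

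The max-min criterion goes back to \cite{GS}; see \cite{BKN} for its duality theory in continuous time. The expansions of \cite{OW} rest on the static sensitivity analysis of \cite{BDOW}, where the first-order loss is $\delta$ times the norm of a gradient. We use that idea too, but the gradient of our strategy diverges as $\delta\to0$. Higher-order expansions are studied in \cite{Sa}.

Most dynamic results use adapted distances. These give Lipschitz stability \cite{BBBE} and first-order expansions in discrete time \cite{BW}. In continuous time, the closest works are those of Jiang and Ob\l\'oj \cite{JO}, who use causal couplings with a Sobolev or quadratic variation cost, and Bartl, Neufeld and Park \cite{BNP}, who perturb drift and volatility coefficients. Both find corrections which are linear in the radius. Price corrections involving second-order Greeks appear in \cite{HM}, for penalised perturbations of the coefficients. Sauldubois and Touzi \cite{ST} argue that causality with respect to a model which is itself in doubt is hard to justify, and they treat the classical distance with two dates. We are not aware of an earlier sharp expansion for optimal investment or Davis prices under the classical distance in continuous time.

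As noted in \cite{OW}, small perturbations of price paths also arise as shadow prices under transaction costs. The familiar exponent there is $2/3$, see \cite{JS}. The larger loss found here has another cause: nature corrupts the agent's measurement of volatility, and uses future returns to do so.

Two ingredients of the proofs have well-known ancestors. Our filters are continuous-time versions of the quadratic GARCH recursion \cite{Se}, and are tuned in the spirit of \cite{NF}. Smoothing returns before squaring them is the usual remedy for microstructure noise \cite{BHLS}. Our bound on the Wasserstein distance interpolates densities linearly, as in \cite{Pe}.

\section{The robust problems and a summary of the main results}\label{sec:main}

Let $\Omega$ be the space of continuous paths $\omega:[0,T]\to\R$ with $\omega_0=0$, and let $S=e^\omega$. We use the norm
\[
\|\omega\|^2=\int_0^T\omega_t^2\,dt+\omega_T^2
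\]
of the Hilbert space $\cH=L^2([0,T])\oplus\R$. The ball $B_\delta$ consists of all laws on $\Omega$ within $2$-Wasserstein distance $\delta$ of the law of $X$. Equivalently, it consists of the laws of continuous processes $X+\xi$, on any extension of the probability space, with $\xi_0=0$ and $\E\|\xi\|^2\le\delta^2$. It is convex.

Strategies must make sense on every path. A process $\theta$ on $\Omega$ is \emph{admissible} if it is adapted, left-continuous and of finite variation, and if the Riemann--Stieltjes integral $(\theta\cdot S)_t=\int_0^t\theta\,dS$ is bounded below on $\Omega\times[0,T]$. We set $\log=-\infty$ on $(-\infty,0]$, and an expectation with infinite negative part is $-\infty$.

\subsection{Robust expected utility maximisation}
Define
\[
V(\delta)=\sup_{\theta}\inf_{\tilde\P\in B_\delta}\E_{\tilde\P}\big[\log(1+(\theta\cdot S)_T)\big],
\]
and put
\begin{equation}\label{eq:J}
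\cJ(v)=\rb\,\nu(v)\,v^{7/4}\,\pi'(v)^2,\qquad J=\E\int_0^T\cJ(v_t)\,dt,\qquad h=\Big(\frac{4\delta^2}{J}\Big)^{1/5}.
\end{equation}
We have $J>0$, because $\pi$ is not constant and $v_t$ has full support in $I$ for $t>0$. Theorem \ref{thm:value} shows that
\[
V-V(\delta)\sim\tfrac54hJ=5\,(J/4)^{4/5}\,\delta^{2/5}.
\]

Here is a heuristic for the exponent. Suppose that the agent estimates $v$ from returns over periods of length $h^2$, averaged over a window of length $h$. The mean squared error, and hence the loss in the baseline model, has order $h$. A perturbation of size $\delta$ can move the estimate by $\delta/h$. In each of the $1/h$ windows, nature aligns this error with the next return, which has size $h^{1/2}$. The total loss is $h+\delta h^{-3/2}$, and it is smallest when $h$ has order $\delta^{2/5}$.

\subsection{Robust marginal utility price}
For $\eps,p\in\R$ let
\[
V(\delta,\eps,p)=\sup_{\theta}\inf_{\tilde\P\in B_\delta}\E_{\tilde\P}\big[\log\big(1+(\theta\cdot S)_T+\eps(g(\omega_T)-p)\big)\big].
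\]

\begin{definition}
A number $p$ is a \emph{robust marginal utility price} of $g$ if $V(\delta,\eps,p)\le V(\delta)$ for all $\eps\in\R$.
\end{definition}

This is the formulation of \cite{HKS}. By concavity in $\eps$, it agrees with the first-order condition used in \cite{Da,OW} whenever the derivative exists. Theorem \ref{thm:price} shows that such prices exist, and that each equals $\hat p+2hJ_g+o(h)$, where
\begin{equation}\label{eq:Jg}
J_g=\rb\;\E_\Q\int_0^T\nu\,v^{7/4}\,\pi'\,\big(\Delta_v-\pi G_v\big)(t,X_t,v_t)\,dt .
\end{equation}

\section{Examples}\label{sec:ex}

\subsection{Constant expected return}
Let $\pi(v)=\mu_0/v$ with $0<\mu_0<\min I$. Then
\[
V-V(\delta)\sim5\,\mu_0^{8/5}\Big(\frac{\rb}{4}\,\E\int_0^T\nu(v_t)\,v_t^{-9/4}\,dt\Big)^{4/5}\delta^{2/5}.
\]

\subsection{An uncorrelated baseline}
Let $\rho=0$. Replace the correlation in \eqref{eq:model} by the state-dependent value $k(v)=2hv^{5/4}\pi'(v)$. This adds $k\nu\sigma(\partial_x\partial_v-\pi\partial_v)$ to the generator under the pricing measure, and it moves $(X,v)$ by $O(h)$ in $L^2$. By It\^o's formula for $G$, the classical Davis price in the new model is $\hat p+2hJ_g+O(h^2)$.

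To leading order, the robust agent therefore prices every payoff $g$ as if price and volatility had correlation $k(v)$. For a constant expected return, $k(v)=-2h\mu_0v^{-3/4}$ is negative, although the baseline model has no leverage effect.

\section{Robust expected utility maximisation}\label{sec:value}

\subsection{The value function and its expansion}

\begin{theorem}\label{thm:value}
Under Assumption \ref{ass} there is $c_0>0$ such that, as $\delta\to0$,
\[
V(\delta)=V-5\,(J/4)^{4/5}\,\delta^{2/5}+O(\delta^{2/5+c_0}).
\]
Up to the error term, the strategy \eqref{eq:strategy} achieves this value in every model of $B_\delta$, and $B_\delta$ contains a model equivalent to the baseline in which no strategy achieves more.
\end{theorem}

\begin{corollary}\label{cor:sup}
Under Assumption \ref{ass}, let $2\le p<\infty$ and define the ball by the $p$-Wasserstein distance for the uniform norm. Then the loss of value is $\delta^{2/5+o(1)}$.
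\end{corollary}

From now on $h$ is the small parameter, and $\delta^2=h^5J/4$. We put $n=\lceil h^{-\kappa}\rceil$ for a small $\kappa>0$. We write $A=O_*(h^s)$ if
\[
\|A\|_{L^p}\le C_p\,n^{C}h^s\qquad\text{for every }p<\infty,
\]
uniformly in time and in any other indices. The exponent $C$ does not depend on $p$ or $\kappa$. Only finitely many such exponents occur, and we fix $\kappa$ so small that $n^{C+1}\le h^{-1/10}$ for all of them when $h$ is small. In particular, $O_*(h^{3/2})$ is $O(h/n)$. A quantity is \emph{negligible} if it is $O(h^s)$ for every $s$, and an event is negligible if its probability is.

For a functional $A$ on $\Omega$ and a path $\xi$, we write $[A]=A(X+\xi)-A(X)$. We denote by $DA=\langle\nabla A,\xi\rangle_\cH$ the derivative at $X$ in the direction $\xi$.

\subsection{An asymptotically optimal strategy}
Let $\Psi(x)=\log(1+e^x)$ and $\psi=\Psi'$. Given an adapted, absolutely continuous process $r$ on $\Omega$, write $\psi_t,\psi'_t,\dots$ for the values at $r_t+\omega_t$, and put
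\begin{equation}\label{eq:cash}
c_t=-\Psi(r_0)-\int_0^t\psi_s\dot r_s\,ds,\qquad \theta_t=e^{c_t+r_t}.
\end{equation}
Then $d(e^c)+S\,d\theta=0$. So holding $e^c$ in cash and $\theta$ shares is self-financing and admissible. The initial wealth is $1$, the log-wealth is $c_t+\Psi(r_t+\omega_t)$, and the fraction invested is $\psi_t$.

A \emph{filter} with parameters $(a,b,\gamma)$ is defined on $\Omega$ by
\[
\bar\omega_t=b\int_0^te^{-b(t-s)}\omega_s\,ds,\qquad z=\omega-\bar\omega,\qquad
\dot m=a(2bz^2-m)+\gamma bz,\quad m_0=v_0 .
\]
When the variance is near $u$, we will use
\begin{equation}\label{eq:par}
a(u)=\frac{\rb\,(\nu(u)+1/n)}{2hu^{3/4}},\qquad b(u)=\frac{\sqrt u}{h^2},\qquad \gamma(u)=\frac{\rho\,\nu(u)}{\sqrt u}.
\end{equation}
Let $u_1,\dots,u_{n^2+1}$ be a uniform grid in $I$, and let filter $j$ have the parameters \eqref{eq:par} at $u_j$. Filter $0$, the \emph{pilot}, has parameters $(h^{-1},h^{-2},0)$.

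Take a smooth partition of unity $(\chi_j)_{j\ge1}$ on $\R$, with $l$th derivatives $O(n^{2l})$, such that for $u\in I$ we have $\chi_j(u)=0$ unless $|u-u_j|\le C/n^2$. Let $\varpi$ be a smooth extension of $\log(\pi/(1-\pi))$ to $\R$. We require $\varpi'$ and all $\chi_j'$ to vanish outside a fixed bounded interval. Our strategy is \eqref{eq:cash} with
\begin{equation}\label{eq:strategy}
r=R-\bar\omega^0,\qquad R=\sum_{j\ge1}\chi_j(m^0)\,\varpi(m^j).
\end{equation}
Note that $r+\omega=R+z^0$. Let $F=c_T+\Psi(r_T+\omega_T)$ be its terminal log-wealth.

\begin{lemma}\label{lem:filter}
Along $X$, each of these filters satisfies
\[
\sup_t|z_t|=O_*(h),\quad m_t-v_t=O_*(h^{1/2}),\quad \sup_t\|\nabla m_t\|=O_*(h^{-3/2}),\quad \|\nabla\bar\omega_t\|\le C/h .
\]
Moreover, if $w$ has $C^2(I)$-norm $O(n^4)$, then
\begin{align}
\E\int_0^Tw(v)(m-v)^2dt&=\E\int_0^Tw(v)\Big(\frac{\rb^2\nu^2+(\gamma\sigma-\rho\nu)^2}{2a}+\frac{av^2}{b}\Big)dt+O_*(h^{3/2}),\label{eq:mse}\\
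\E\int_0^Tw(v)\|\nabla m_t\|^2dt&=2ab\;\E\int_0^Tw(v)\,v\,dt+O_*(h^{-5/2}).\label{eq:energy}
\end{align}
\end{lemma}

The proof is in Appendix \ref{app}. We next need a Taylor estimate which holds for all perturbations. Put $x=(z^j/h)_{j\ge0}$ and $y=(\bar\omega^0,(m^j)_{j\ge0})$. A \emph{rate} is a functional $q_t=h^{-1}\Gamma(t,x_t,y_t)$, where $\Gamma$ and its first two derivatives in $(x,y)$ are bounded by $Cn^C(1+|x|^2)$. Both $\dot r$ and $\dot c$ are rates. Indeed, $h\dot m^j$ is a quadratic in $x^j$ plus a multiple of $m^j$, with bounded coefficients, and $\partial R/\partial m^j$ vanishes for large $|m^j|$.

\begin{lemma}\label{lem:taylor}
For every rate $q$ there is a random variable $\sC=O_*(1)$ such that, for all $\xi\in\Omega$,
\[
\int_0^T|Dq|\,dt\le\sC h^{-2}\|\xi\|,\qquad \int_0^T\big|[q]-Dq\big|\,dt\le\sC h^{-3}\|\xi\|^2,\qquad \|Dy\|_{L^2}\le\sC h^{-1}\|\xi\| .
\]
Also, $\int_0^T|q_t(\omega)|\,dt\le Cn^Ch^{-3}(1+\|\omega\|^2)$ on $\Omega$.
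\end{lemma}

\begin{proof}
Let $\sC$ denote multiples of $n^C(1+\sup_t|x_t(X)|)^C$. Each map $\omega\mapsto z^j$ is linear, with norm at most $2$ on $L^2$. This gives the last claim, and $\|[x]\|_{L^2}\le Cn\|\xi\|/h$.

Up to a deterministic term, $m^j$ is the convolution of $ae^{-at}$ with a quadratic in $x^j$ whose coefficients are $O(n)$. This convolution is a contraction on $L^1$ and on $L^2$. Hence $Dy$ satisfies the stated bound, and $\|[y]-Dy\|_{L^1}\le\sC h^{-2}\|\xi\|^2$. The bound on $Dq$ follows. Finally, at each time,
\[
h\,\big|[q]-Dq\big|\le\sC\big(|[x]|^2+|Dy|^2+|[y]-Dy|\big).
\]
If $|[x]|\le1$, this follows from Taylor's formula after replacing $[y]$ by $Dy$. If $|[x]|>1$, it follows from the growth bound, term by term. Now integrate in time.
\end{proof}

\begin{proposition}\label{prop:agent}
Put $\xi^*=-\frac12h^4\nabla F$. Then $\|\xi^*\|=O_*(h^{5/2})$, and whenever $\E\|\xi\|^2\le\delta^2$,
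\[
\E[F(X+\xi)]\ge V-\tfrac54hJ-Ch/n+h^{-4}\,\E\|\xi-\xi^*\|^2 .
\]
\end{proposition}

\begin{proof}
\textit{Step 1: the gradient.} Along $X$ we have $d\psi_t=\psi'_t\dot r_t\,dt+\psi_t'\,dX_t+\frac12\psi_t''v_t\,dt$. We differentiate \eqref{eq:cash} in a deterministic direction and integrate by parts. This gives the identity
\begin{equation}\label{eq:gradc}
\nabla c_t=-\psi_t\nabla r_t-\psi'\dot r\,\mathbf 1_{[0,t)}+\int_0^t\nabla r_s\big(\psi_s'\,dX_s+\tfrac12\psi_s''v_s\,ds\big)
\end{equation}
between $\cH$-valued random variables. In $\nabla F$, the first term cancels against the derivative of $\Psi(r_T+\omega_T)$, up to a vector of norm at most one. The second term is $O_*(h^{-1})$. So are the $ds$-integrals, by the bound on $Dy$, and so is the contribution of $\nabla\bar\omega^0$. Thus
\[
\nabla F=\int_0^T\psi'\sigma\,\nabla R\,dW+O_*(h^{-1}).
\]
Lemma \ref{lem:filter} and $\sum_j\chi_j'=0$ give
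\[
\psi_t-\pi=\pi'\sum_j\chi_j(v)(m^j-v)+O_*(h),\qquad
\psi'_t\nabla R=\pi'\sum_j\chi_j(v)\nabla m^j+O_*(h^{-1}).
\]
In particular $\|\nabla F\|=O_*(h^{-3/2})$.

\textit{Step 2: the constant.} It\^o's formula gives $V-\E F(X)=\frac12\E\int_0^Tv(\psi_t-\pi)^2dt$. We apply It\^o's isometry, Jensen's inequality for the weights $\chi_j$, and \eqref{eq:mse}--\eqref{eq:energy}. Up to $O_*(h^{3/2})$, this bounds $V-\E F(X)+\frac14h^4\E\|\nabla F\|^2$ by
\[
\sum_j\E\int_0^T\chi_j(v)\,v\,\pi'^2\Big(\frac{\rb^2\nu^2+(\gamma_j\sigma-\rho\nu)^2}{4a_j}+\frac{a_jv^2}{2b_j}+\frac{h^4a_jb_jv}{2}\Big)dt .
\]
Where $\chi_j(v)\neq0$, the ratios $a_j/a(v)$ and $b_j/b(v)$ are $1+O(1/n)$, and $\gamma_j\sigma-\rho\nu=O(n^{-2})$. The bracket is then at most $(\frac12+\frac14+\frac14)\,h\rb\nu v^{3/4}+Ch/n$. Therefore
\begin{equation}\label{eq:pen}
\E F(X)-\tfrac14h^4\,\E\|\nabla F\|^2\ge V-hJ-Ch/n .
\end{equation}

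\textit{Step 3: the remainder.} Since $\Psi'$ and $\Psi''$ are bounded, Lemmas \ref{lem:filter} and \ref{lem:taylor} give $|[F]-DF|\le\sC h^{-3}\|\xi\|^2$ with $\sC=O_*(1)$. On the negligible event $\{\sC>h^{-1/2}\}$ we use instead
\[
|[F]-DF|\le Cn^Ch^{-3}\big(1+\|X\|^2+\|\xi\|^2\big)+\|\nabla F\|^2 .
\]
Hence $\E|[F]-DF|=O(h^{-7/2}\delta^2)=O(h^{3/2})$. Finally,
\[
DF=h^{-4}\|\xi-\xi^*\|^2-\tfrac14h^4\|\nabla F\|^2-h^{-4}\|\xi\|^2
\]
and $h^{-4}\delta^2=hJ/4$. The claim follows from \eqref{eq:pen}.
\end{proof}

\subsection{An asymptotically least favourable model}
Nature shifts the volatility by a small multiple of the returns that are about to occur. It then cancels the effect on the price at all time scales longer than $h^2$. The next lemma gives the infinitesimal form of this operation: $\Xi$ is the displacement of the path and $f$ is the change of density. Neither depends on $g$.

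\begin{lemma}\label{lem:nature}
There are a continuous, non-adapted process $\Xi$ and a centred random variable $f$ with the following properties. Write $\E[f\mid\mathcal F_t]=f^W_t+f^B_t$, where the two terms are stochastic integrals against $W$ and $B$.
\begin{enumerate}[(i)]
\item For all times $s_1,\dots,s_d$ and $\Phi\in C^1_b(\R^d)$,
\[
\E[f\,\Phi(X_{s_1},\dots,X_{s_d})]=\sum_l\E[\partial_l\Phi(X_{s_1},\dots,X_{s_d})\,\Xi_{s_l}].
\]
\item $\sup_t(|f_t^W|+|f_t^B|)=O_*(h^{1/2})$ and $\sup_t|\Xi_t|=O_*(h^{5/2})$.
\item $\E\|\Xi\|^2\le(1-1/n)\delta^2$ and $\E[(f^W_T)^2]\le\frac32hJ+Ch/n$.
\item $\E[f\log Z_T^*]=-2hJ+O(h/n)$, $\E[fN_T]=2hJ_g+O(h/n)$, and $\sup_t|\langle N,f^B\rangle_t|=O_*(h)$.
\end{enumerate}
\end{lemma}

We use two facts from Malliavin calculus, see \cite[Sections 1.3 and 1.5]{Nu}. Let $\ell=(\ell^W,\ell^B)$ be a process supported on $[0,L]$ and bounded in the Sobolev space $\mathbb D^{1,p}$, $p\ge2$. Its Skorokhod integral $\operatorname{div}\ell$ satisfies $\E[A\operatorname{div}\ell]=\E[\mathbf D_\ell A]$ for $A\in\mathbb D^{1,2}$, where $\mathbf D_\ell$ is the Malliavin derivative in the direction $\ell$. Moreover, Meyer's inequality gives $\|\operatorname{div}\ell\|_{L^p}\le C_p\sqrt L\,\sup_t\|\ell_t\|_{\mathbb D^{1,p}}$.

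\begin{proof}[Proof of Lemma \ref{lem:nature}]
The process $Y=\int_{v_0}^{v}du/\nu(u)$ solves $dY=\tilde\beta\,dt+\rho\,dW+\rb\,dB$, where $\tilde\beta=\beta-\nu'/2$. In this proof a subscript $y$ denotes the derivative $\nu\partial_v$. Smooth functions on $I$ have bounded $y$-derivatives of all orders. Put $\mu=(\pi-\frac12)v$.

Split $[0,T]$ into blocks of length $L=T/\lceil T/(n^2h)\rceil$. We construct $\Xi$ on each block, together with a conditionally centred variable $f_i$ which is known at the end of block $i$. Then $f=\sum_if_i$.

\textit{Step 1: construction on a block.} Condition on the past of the block, shift it to $[0,L]$, and restart $W$ and $B$ at zero. Let $u$ be the initial variance, $a=a(u)$ and $b=b(u)$. Note that $aL\ge n/C$. For a constant $C_0$ chosen below, put
\[
k=2\Big(1-\frac{C_0}n\Big)\rb\,h\,u^{5/4}\pi'(u),\qquad \alpha(t)=\min\{1,\,at,\,a(L-t)\},\qquad
K(s)=\begin{cases}e^{-as},&s\ge0,\\ e^{ns/h},&s<0.\end{cases}
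\]
For a continuous martingale $M$ on $[0,L]$, extended by constants, let $\tilde M_t=\frac b2\int_\R e^{-b|t-s|}M_s\,ds$. Then
\begin{equation}\label{eq:smooth}
M_t-\tilde M_t=\frac12\int_0^L\operatorname{sgn}(t-s)\,e^{-b|t-s|}dM_s,\qquad
\partial_t\tilde M_t=\frac b2\int_0^Le^{-b|t-s|}dM_s .
\end{equation}
We use this for $W$ and for $M=\int\sigma_y\,dW$. Define
\begin{gather*}
\eta^0_t=-k\,\alpha(t)\int_0^LK(s-t)\,dW_s,\qquad
\ell^0_t=-\frac{\sigma_y}{\sigma}(u)\Big(\eta^0_t\,\partial_t\tilde W_t-\E[\eta^0_t\,\partial_t\tilde W_t]\Big),\\
\eta_t=\eta^0_t+\rho\int_0^t\ell^0ds-\rho\,\frac tL\int_0^L\ell^0ds .
\end{gather*}
The process $\eta$ is absolutely continuous and vanishes at $0$ and $L$. With coefficients evaluated at $v_t$, put
\[
\ell^W=\frac{\dot\eta\,(M-\tilde M)-\eta\,\partial_t\tilde M-\mu_y\eta}{\sigma},\qquad
\ell^B=\frac{\dot\eta-\tilde\beta_y\eta-\rho\,\ell^W}{\rb},
\]
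and set $f_i=\operatorname{div}\ell$ and $\Xi=\eta\,(M-\tilde M)$. We have
\[
\mathbf D_\ell Y_t=\int_0^t\big(\tilde\beta_y\mathbf D_\ell Y+\rho\ell^W+\rb\ell^B\big)ds,\qquad
\mathbf D_\ell X_t=\int_0^t\big(\mu_y\mathbf D_\ell Y+\sigma\ell^W\big)ds+\int_0^t\mathbf D_\ell Y\,dM .
\]
These equations hold for deterministic $\ell$. The last integral is a Riemann--Stieltjes integral, so both sides are pathwise continuous linear functionals of $\ell$. Hence the equations hold for random $\ell$ too. They give $\mathbf D_\ell Y=\eta$ and $\mathbf D_\ell X=\Xi$ on the block, and both derivatives vanish from time $L$ on. This proves (i). It also shows that
\begin{equation}\label{eq:orth}
\E[f_i\,\Phi(X_L,Y_L)]=0\quad\text{for all $C^1$ functions $\Phi$ with bounded gradient.}
\end{equation}

\textit{Step 2: leading terms.} In this step the orders of processes are measured in $\mathbb D^{1,p}$, uniformly in $u$ and $t$. Computing the $L^2$ norms of the kernels, we find
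\[
\eta^0=O_*(h^{3/2}),\quad \dot\eta^0,\ \ell^0=O_*(h^{1/2}),\quad M-\tilde M=O(h),\quad \partial_t\tilde M=O(h^{-1}).
\]
Freezing a coefficient at $u$ makes an error $O(\sqrt L)=O_*(h^{1/2})$. So replacing $M$ by $\sigma_y(u)W$ in \eqref{eq:smooth} makes errors $O_*(h^{3/2})$ and $O_*(h^{-1/2})$. Next, $|\E[\eta^0\partial_t\tilde W]|\le|k|$. Also, $\int_0^t\ell^0ds$ is a double Wiener integral whose kernel is bounded by $C|k|$, so it is $O(hL)$. Consequently
\[
\ell^W=\ell^0+O_*(h),\qquad \rb\,\ell^B=\dot\eta^0+O_*(h),\qquad \Xi=\sigma_y(u)\,\eta^0(W-\tilde W)+O_*(h^3).
\]
By Meyer's inequality, $f_i=I_2+I_3+O_*(h^{3/2})$ in every $L^p$. Here
\[
I_2=-\frac k{\rb}\iint\partial_t\big(\alpha(t)K(s-t)\big)\,dB_t\,dW_s,
\]
and $I_3$ is the triple Wiener--It\^o integral against $W$ of the kernel
\[
k\,\frac{\nu(u)}{2u}\,\alpha(t)\,K(s-t)\,\frac b2e^{-b|t-t'|}.
\]
Both are $O_*(h)$. There are at most $C/h$ blocks, so Burkholder's inequalities give the first part of (ii).

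On a block, $\sup|\eta|\le\int|\dot\eta|\,dt=O_*(h^{3/2})$. The $(\frac12-\kappa)$-H\"older norm of $M$ has all moments, so $\sup|M-\tilde M|=O_*(h)$. Taking the maximum over blocks costs at most a factor $Cn$ in $L^p$ for $p\ge1/\kappa$. This completes (ii).

\textit{Step 3: second moments.} All coefficients are now evaluated at $u$. We have $\int K^2\le(1+C/n)/(2a)$ and $\E(W_t-\tilde W_t)^2\le1/(4b)$. The covariance of the Gaussian variables $\eta^0_t$ and $W_t-\tilde W_t$ is $O(h^3)$. Hence, up to $O_*(h^{11/2})$,
\[
\E\,\Xi_t^2\le\Big(1+\frac Cn\Big)\frac{k^2\nu^2}{32\,uab}\le\Big(1+\frac Cn\Big)\Big(1-\frac{C_0}n\Big)^2\,\frac{h^5\cJ(u)}4 .
\]
Sum over blocks, note that $\Xi_T=0$, and choose $C_0$ large. This gives the first part of (iii).

The part of $I_2$ which is a stochastic integral against $W$ comes from $\{t<s\}$. Its second moment is at most
\[
\frac{k^2}{2a\rb^2}\int_0^L(\alpha'+a\alpha)^2dt\le\frac{k^2(aL+2)}{2\rb^2}\le hL\big(\cJ(u)+C/n\big).
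\]
It is orthogonal to $I_3$. The second moment of $I_3$ is the sum of the six inner products of its kernel with the permutations of that kernel. The identity and the exchange of $t,t'$ each give at most the squared norm. In the other four terms the two factors $\frac b2e^{-b|\cdot|}$ involve different pairs of variables, so these terms are $O(k^2L)$. Thus
\[
\E I_3^2\le\Big(1+\frac Cn\Big)\frac{k^2\nu^2bL}{16u^2a}+Ch^2L\le hL\big(\tfrac12\cJ(u)+C/n\big).
\]
Summing over blocks completes (iii).

\textit{Step 4: covariances.} Put $\vartheta=\rb^{-1}k\int_0^L\alpha\,dt=(1+O(1/n))\,kL/\rb$, and write $\approx$ for equality up to $O_*(h^{5/2})$. Integrating the kernel of $I_2$ over $\{t<s\}$ and over $\{t>s\}$ gives
\[
\E\Big[f_i\int_0^LB\,dW\Big]\approx-\vartheta,\qquad \E\Big[f_i\int_0^LW\,dB\Big]\approx\vartheta .
\]
The covariances of $f_i$ with $\int W\,dW$ and $\int B\,dB$ are $\approx0$, and so is its covariance with any variable of order $L^{3/2}$. Up to constants and such variables, the increments over the block are
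\begin{align*}
Y:&\quad\rho W_L+\rb B_L,& X:&\quad\sigma W_L+\sigma_y\int_0^L(\rho W+\rb B)\,dW,\\
N:&\quad\Upsilon B_L+\int_0^L(\Upsilon^WW+\Upsilon^BB)\,dB,&\log Z^*:&\quad\lambda W_L+\lambda_y\int_0^L(\rho W+\rb B)\,dW.
\end{align*}
Here $\Upsilon=\rb G_y/Z^*$, and $\Upsilon^W,\Upsilon^B$ are its diffusion coefficients, all taken at the start of the block. In particular $\Upsilon^W=\rb(\sigma G_{xy}+\rho G_{yy}-\lambda G_y)/Z^*$.

The first line and \eqref{eq:orth} give $\E[f_iW_L]\approx\rb\vartheta\sigma_y/\sigma$ and $\E[f_iB_L]\approx-\rho\vartheta\sigma_y/\sigma$. The covariances of $f_i$ with the increments of $\log Z^*$ and $N$ are therefore, up to $O_*(h^{5/2})$,
\[
\rb\vartheta\Big(\frac{\lambda\sigma_y}\sigma-\lambda_y\Big)=-\rb\vartheta\sigma\nu\pi'
\qquad\text{and}\qquad
\vartheta\Big(\Upsilon^W-\frac{\rho\sigma_y}{\sigma}\Upsilon\Big)=\frac{\rb\vartheta\sigma\nu(\Delta_v-\pi G_v)}{Z^*}.
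\]
Increments over other blocks are orthogonal to $f_i$. For later increments of $\log Z^*$ this follows from \eqref{eq:orth} and the Markov property. Summing over blocks gives the first two claims of (iv).

Finally, the variation of $\langle N,f^B\rangle$ over a block is $O_*(h^{3/2})$ by the Kunita--Watanabe inequality. We have just seen that the conditional mean of its increment is $O_*(h^2)$. Burkholder's inequality gives the last claim.
\end{proof}

Let $\tau$ be the first time that $|f^W|$ or $|f^B|$ reaches $h^{1/4}$, capped at $T$. The event $\{\tau<T\}$ is negligible. Define
\begin{gather*}
\Lambda^B_t=1+f^B_{t\wedge\tau},\qquad \Lambda=\Lambda^B_T+f^W_\tau,\\
d\P^\sharp=\Lambda\,d\P,\qquad d\Q^\sharp=\Lambda^B_T\,d\Q,\qquad Z^\sharp=\frac{d\P^\sharp}{d\Q^\sharp}=\frac{Z_T^*\Lambda}{\Lambda^B_T}.
\end{gather*}
Since $\Lambda^B$ is a bounded positive martingale orthogonal to $W$, the price $e^X$ is a $\Q^\sharp$-martingale.

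\begin{proposition}\label{prop:nature}
For small $h$, the law of $X$ under $\P^\sharp$ lies in $B_\delta$. The terminal wealth $Z$ of any admissible strategy satisfies
\[
\E_{\P^\sharp}[\log Z(X)]\le\E_{\P^\sharp}[\log Z^\sharp]\le V-\tfrac54hJ+Ch/n .
\]
\end{proposition}

\begin{proof}
We have $\E_{\P^\sharp}[Z(X)/Z^\sharp]=\E_{\Q^\sharp}[Z(X)]\le1$, so the first inequality follows from Jensen's inequality. Taylor's formula and $\E f^W_\tau=0$ give
\[
\E[\Lambda\log(\Lambda/\Lambda_T^B)]\le\tfrac12(1+Ch^{1/4})\,\E[(f^W_\tau)^2].
\]
Also, $\E[\Lambda\log Z^*_T]=V+\E[f\log Z_T^*]$ up to a negligible term. The second inequality now follows from Lemma \ref{lem:nature}, as $-2+\frac34=-\frac54$.

To bound the distance we use the superposition principle \cite[Theorem 8.2.1]{AGS}. It states that if a narrowly continuous curve of laws on $\R^d$ solves the continuity equation, with a velocity field that is square-integrable along the curve, then these laws are the marginals of a random integral curve of that field.

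Put $f^\dagger=|f|\mathbf 1_{\{\tau<T\}}$. For $s\in[0,1]$ let $\P_s$ have density proportional to $1+sf+f^\dagger\ge1-2h^{1/4}$. The normalising constant is $1+\E f^\dagger$ for every $s$. Let $\Pi$ denote piecewise linear interpolation on a finite grid. By Lemma \ref{lem:nature}(i), the laws of $\Pi X$ under $\P_s$ solve the continuity equation with velocity
\[
\E_{\P_s}\big[\Pi\Xi/(1+sf+f^\dagger)\,\big|\,\Pi X\big].
\]
Apply the superposition principle and Jensen's inequality, and then refine the grid. For $2\le p<\infty$, and for $|\cdot|$ equal to $\|\cdot\|$ or to the uniform norm, we obtain
\begin{equation}\label{eq:Wp}
W_p\big(\P_0\circ X^{-1},\P_1\circ X^{-1}\big)\le(1-2h^{1/4})^{-1}\big(\E|\Xi|^p\big)^{1/p}.
\end{equation}
The densities of $\P_0$ and $\P_1$ differ from those of $\P$ and $\P^\sharp$ by negligible amounts in $L^2$, and $\sup|X|$ has all moments. By leaving the common mass in place, we may replace $(\P_0,\P_1)$ by $(\P,\P^\sharp)$ in \eqref{eq:Wp} at negligible cost. Since $h^{1/4}=o(1/n)$, the claim follows from Lemma \ref{lem:nature}(iii).
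\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:value} and Corollary \ref{cor:sup}]
Propositions \ref{prop:agent} and \ref{prop:nature} give
\begin{equation}\label{eq:value}
V(\delta)=V-\tfrac54hJ+O(h/n),
\end{equation}
together with the other assertions of the theorem.

A ball of radius $\delta$ as in the corollary is contained in $B_{\delta\sqrt{1+T}}$, so the loss is $O(\delta^{2/5})$. Conversely, by \eqref{eq:Wp} and Lemma \ref{lem:nature}(ii), the ball of radius $Cn^Ch^{5/2}$ contains a model in which the loss is at least $hJ$. Since $\kappa$ can be taken arbitrarily small, the corollary follows.
\end{proof}

\section{Robust marginal utility pricing}\label{sec:price}

\begin{theorem}\label{thm:price}
Under Assumption \ref{ass}, robust marginal utility prices of $g$ exist for every $\delta>0$. There are $c_0,C>0$ such that, for all small $\delta$, every such price $p$ satisfies
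\[
\big|\,p-\hat p-2\,(4/J)^{1/5}J_g\,\delta^{2/5}\big|\le C\,\delta^{2/5+c_0}.
\]
\end{theorem}

A marginal price is a derivative in the quantity $\eps$ at fixed $\delta$, and the error in \eqref{eq:value} is too large for us to differentiate such an expansion. Instead we show that every nearly least favourable model is close to $\P^\sharp$, and we test optimality against a hedged position in the option.

\subsection{Existence and a hedged test position}
The robust value with capital $x$ and $\eps$ options is concave in $(x,\eps)$ and finite near $(1,0)$. At $\eps=0$ it equals $\log x+V(\delta)$. It therefore has a supergradient of the form $(1,p)$ at $(1,0)$, and this $p$ is a robust marginal utility price.

By \eqref{eq:KW} and Lemma \ref{lem:nature}(iv),
\begin{equation}\label{eq:psharp}
p^\sharp:=\E_{\Q^\sharp}[g(X_T)]=\hat p+\E[f^B_\tau N_T]=\hat p+2hJ_g+O(h/n).
\end{equation}

Write $O_\circ(h^s)$ for a quantity whose $L^p$ norms are $O(h^{s'})$ for all $s'<s$ and $p<\infty$. Functionals built from the pilot filter alone do not involve $n$. For them, the bounds of Lemmas \ref{lem:filter} and \ref{lem:taylor} hold for every small $\kappa$, that is, with $O_\circ$ in place of $O_*$.

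\begin{lemma}\label{lem:test}
Let $g\ge0$, $\eps=n^{-1/4}$ and $p_1=\hat p+O(h)$. For small $h$ there is an admissible $\theta^g$ such that $Z^g=1+(\theta^g\cdot S)_T+\eps(g(\omega_T)-p_1)$ is positive on $\Omega$ and has the following properties.
\begin{enumerate}[(i)]
\item $\E_{\Q^\sharp}[Z^g(X)]=1+\eps(p^\sharp-p_1)$.
\item $Z^g(X)/Z^*_T=1+\eps N_T+O_\circ(h^{1/2})$.
\item Outside a negligible event, for all $\xi,\xi'\in\Omega$ of norm at most $h^2$,
\[
|Z^g(X+\xi)-Z^g(X+\xi')|\le n^{1/100}\big(h^{-3/2}\|\xi-\xi'\|+h^{-7/2}(\|\xi\|^2+\|\xi'\|^2)\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\textit{Step 1: construction.} In this proof $r=\varpi(m^0)-\bar\omega^0$, the processes $c,\theta$ are given by \eqref{eq:cash}, and $Z^0$ is the corresponding wealth. Let $\Phi(t,x,v)$ be a smooth extension of $(\Delta-\pi G)/\pi$ to $v\in\R$, with bounded derivatives and with $\Phi_v=0$ for large $|v|$. Put $\phi_t=\Phi(t,\bar\omega^0_t,m^0_t)$ and $\varphi=\phi e^{-c}$.

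Replace $r$ by $r+s\varphi$ in \eqref{eq:cash} and differentiate at $s=0$. The derivative of $c$ is
\[
\hat c_t=-\psi_0\varphi_0+\int_0^te^{-c}q\,du,\qquad q=-\psi'\phi\,\dot r-\psi\dot\phi-\psi^2\phi\,\dot r,
\]
and $q$ is a rate. Holding $e^c\hat c$ in cash and $\theta(\hat c+\varphi)$ shares is self-financing. Its value is $Z^0(\hat c+\psi\varphi)$, which is zero initially.

Buy $\eps$ options at the price $p_1$, and hold
\[
e^c(1-\eps p_1-\eps\hat c)\ \text{ in cash},\qquad \theta\big(1-\eps p_1-\eps(\hat c+\varphi)\big)\ \text{ shares}.
\]
Freeze both holdings when $\eps(|\hat c|+|\varphi|)$ first reaches $\frac12$. Both then stay positive. Along $X$ their total value has bounded volatility, so it has bounded moments and is a $\Q^\sharp$-martingale. This proves (i).

\textit{Step 2: the baseline.} We have $\psi'\varphi=\psi\phi/Z^0$. Along $X$, It\^o's formula gives
\[
\hat c_t+\psi_t\varphi_t=\int_0^t\frac{\psi\phi}{Z^0}\big(\sigma\,dW+(\pi-\psi)v\,du\big).
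\]
Since $|z^0|\le2\sup|X|$, the suprema of $e^{\pm c}$, $|\varphi|$ and $|\hat c|$ have bounded moments. So freezing occurs with negligible probability. By Lemma \ref{lem:filter}, each of $\psi-\pi$, $Z^0/Z^*-1$ and $\psi\phi-(\Delta-\pi G)$ is $O_\circ(h^{1/2})$. Then \eqref{eq:KW} gives
\[
\hat c_T+\psi_T\varphi_T=g(X_T)/Z_T^*-\hat p-N_T+O_\circ(h^{1/2}),
\]
and (ii) follows.

\textit{Step 3: perturbations.} By Lemma \ref{lem:filter} and \eqref{eq:gradc}, the gradients of $r_t,\phi_t,c_t,\varphi_t$ are $O_\circ(h^{-3/2})$, also after taking the supremum in $t$. Applying \eqref{eq:gradc} to $r+s\varphi$ and differentiating at $s=0$, we get
\begin{align*}
\nabla\hat c_t={}&-\psi'_t\varphi_t\nabla r_t-\psi_t\nabla\varphi_t-(\psi''\varphi\dot r+\psi'\dot\varphi)\mathbf 1_{[0,t)}\\
&+\int_0^t\nabla\varphi\,\big(\psi'dX+\tfrac12\psi''v\,du\big)+\int_0^t\varphi\nabla r\,\big(\psi''dX+\tfrac12\psi'''v\,du\big).
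\end{align*}
So $\nabla\hat c$ obeys the same bound.

Let $\|\xi\|\le h^2$, and let $\sC$ denote variables of order $O_\circ(1)$ which do not depend on $\xi$. By Lemma \ref{lem:taylor}, the Taylor remainders of $r,\phi,c$ are at most $\sC h^{-3}\|\xi\|^2$. In particular $\sup|[c]|\le\sC h^{-3/2}\|\xi\|\le1$ outside a negligible event. The $L^1$ norms of $[\dot c]$ and $[q]$ are at most $\sC h^{-2}\|\xi\|$. Now
\[
[\hat c_t]-D\hat c_t=\int_0^t\big(e^{-[c]}-1+Dc\big)\,d\hat c+\int_0^te^{-c}\big(e^{-[c]}[q]-Dq\big)\,du .
\]
The first integrand starts at zero, and its total variation is at most
\[
C\sup|[c]|\int_0^T|[\dot c]|\,du+\int_0^T|[\dot c]-D\dot c|\,du\le\sC h^{-7/2}\|\xi\|^2 .
\]
After an integration by parts, the first integral satisfies the same bound. The second satisfies it by the same estimate with $q$ in place of $\dot c$.

So, outside a negligible event, all four processes $r,\phi,c,\hat c$ move by at most $1$, and no freezing occurs along $X+\xi$. Then $Z^g$ is a smooth function of their terminal values and of $\omega_T$. Its first two derivatives on the relevant neighbourhood are bounded by $\sC$. Hence $\|\nabla Z^g\|\le\sC h^{-3/2}$ and $|[Z^g]-DZ^g|\le\sC h^{-7/2}\|\xi\|^2$. This proves (iii).
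\end{proof}

\subsection{Sensitivity of the robust price}

\begin{proof}[Proof of Theorem \ref{thm:price}]
Put $p_1=p^\sharp-hn^{-1/5}$. We show that, for small $h$, every robust marginal utility price satisfies $p\ge p_1$. Applying this also to $-g$ and using \eqref{eq:psharp} then proves the theorem. After adding a constant, we may assume $g\ge0$.

Suppose that $p<p_1$. Then $V(\delta,\eps',p_1)\le V(\delta)$ for all $\eps'\ge0$. Let $\eps$ and $Z^g$ be as in Lemma \ref{lem:test}. Let $Z$ be the terminal wealth of an admissible strategy whose robust value is at least $V(\delta)-h^4$.

\textit{Step 1: a nearly least favourable model.} Put $Z_1=Z$, $Z_2=e^F$ and $Z_3=(1-h^2)Z+h^2Z^g$. We claim that some $\P'\in B_\delta$ satisfies
\begin{equation}\label{eq:saddle}
\E_{\P'}[\log Z_l]\le V(\delta)+h^4,\qquad l=1,2,3 .
\end{equation}
Consider the vectors in $\R^3$ which dominate $(\E_{\tilde\P}\log Z_l)_l$ for some $\tilde\P\in B_\delta$. They form a non-empty convex set which is bounded below. If the claim fails, we can separate this set from the orthant $(-\infty,V(\delta)+h^4)^3$. After a small perturbation, this gives strictly positive weights $w_l$ with sum one such that $\sum_lw_l\E_{\tilde\P}\log Z_l\ge V(\delta)+h^4/2$ on $B_\delta$. By concavity, $\sum_lw_lZ_l$ then has robust value greater than $V(\delta)$. This contradicts $V(\delta,\eps',p_1)\le V(\delta)$, and the claim follows.

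By gluing couplings, we realise on one space the baseline $X$, a path $X'=X+\xi'$ with law $\P'$, and a second copy of the Wiener space with law $\P^\sharp$ and log-price $X^\sharp=X+\xi^\sharp$. Both $\E\|\xi'\|^2$ and $\E\|\xi^\sharp\|^2$ are at most $\delta^2$. From now on $\E$ refers to this space, and $Z^*,Z^\sharp,N,\Lambda,\Lambda^B,f^W$ are evaluated on the second copy.

By \eqref{eq:value}, \eqref{eq:saddle} and Proposition \ref{prop:nature}, both $\E F(X')$ and $\E F(X^\sharp)$ are at most $V-\frac54hJ+Ch/n$. By Proposition \ref{prop:agent}, both perturbations are within $Ch^{5/2}n^{-1/2}$ of $\xi^*$ in $L^2$. Since $\|\xi^*\|=O_*(h^{5/2})$, we get
\begin{equation}\label{eq:close}
\E\|\xi'-\xi^\sharp\|^2\le Ch^5/n,\qquad \operatorname{Prob}\big(\|\xi'\|\vee\|\xi^\sharp\|>h^2\big)\le Ch/n .
\end{equation}

\textit{Step 2: comparing $Z$ on the two paths.} We know nothing about the regularity of $Z$, so we use its optimality. Put $U=(\log Z(X')-\log Z(X^\sharp))^+$. Let $X''$ equal $X^\sharp$ on $\{U>0\}$ and $X'$ elsewhere. By \eqref{eq:close}, $\E\|X''-X\|^2\le\delta^2/(1-w)$ with $w=Cn^{-1/2}$. So the mixture of the laws of $X''$ and $X$, with weights $1-w$ and $w$, lies in $B_\delta$. Therefore
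\[
V(\delta)-h^4\le(1-w)\big(V(\delta)+h^4-\E U\big)+wV .
\]
Since $V-V(\delta)=O(h)$, this gives
\begin{equation}\label{eq:U}
\E U\le Chn^{-1/2}.
\end{equation}

\textit{Step 3: comparing $Z$ with $Z^\sharp$.} Put $\zeta=Z(X^\sharp)/Z^\sharp-1$. Then $\E\zeta\le0$, and $\E\log(1+\zeta)\ge-Ch/n$ by \eqref{eq:value} and Proposition \ref{prop:nature}. So $\E[\zeta-\log(1+\zeta)]\le Ch/n$. If $\bar\zeta$ denotes the projection of $\zeta$ onto $[-\frac12,1]$, then
\begin{equation}\label{eq:zeta}
\E\bar\zeta^2+\E|\zeta-\bar\zeta|\le Ch/n .
\end{equation}
Let $\tau'$ be the first time that $\eps|N|$ or $|\langle N,\Lambda^B\rangle|$ reaches $\frac14$, capped at $T$. The event $\{\tau'<T\}$ is negligible. Put
\[
A_0=1+\eps N_{\tau'}-\eps\langle N,\Lambda^B\rangle_{\tau'}/\Lambda_T^B\in[\tfrac12,\tfrac32].
\]
Under $\P$, the variable $A_0\Lambda^B_T$ is the terminal value of a bounded positive martingale which starts at $1$ and is orthogonal to $W$. So $A_0\,d\Q^\sharp$ is again a martingale measure, and $\E[A_0(1+\zeta)]\le1$. Next, $\E_\P[\Lambda N_{\tau'}]=\E_\P\langle N,\Lambda^B\rangle_{\tau'}$, so Lemma \ref{lem:nature}(ii) and (iv) give
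\[
\E A_0=1-\eps\,\E_\P\big[\langle N,\Lambda^B\rangle_{\tau'}\,f^W_\tau/\Lambda^B_T\big]=1+O_*(h^{3/2}).
\]
Together with \eqref{eq:zeta}, this yields
\begin{equation}\label{eq:A0}
\E[A_0\bar\zeta]\le Ch/n .
\end{equation}

\textit{Step 4: the test position.} Put $A=Z^g(X^\sharp)/Z^\sharp$ and $\bar A=\min\{Z^g(X')/Z^\sharp,2\}$. By Lemma \ref{lem:test}(i), $\E A=1+hn^{-9/20}$. By Lemma \ref{lem:test}(ii),
\[
A=\big(1+\eps N_T+O_\circ(h^{1/2})\big)\big(1-f^W_\tau/\Lambda\big).
\]
So $\E[A^2\mathbf 1_{\{A>2\}}]$ is negligible, and Lemma \ref{lem:nature}(iii) and (iv) give $\|A-A_0\|_{L^2}\le Cn^{1/50}h^{1/2}$.

Outside a negligible event, $1/Z^\sharp\le n^{1/100}$. Hence Lemma \ref{lem:test}(iii) and \eqref{eq:close} give
\[
\E|\bar A-A|\le Cn^{1/50}\big(hn^{-1/2}+h^{3/2}\big)+Ch/n\le Chn^{-12/25}.
\]
Since $0\le\bar A\le2$, it follows that $\|\bar A-A_0\|_{L^2}\le Cn^{1/50}h^{1/2}$ as well.

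\textit{Step 5: conclusion.} Put $\Theta=Z^g(X')/Z(X')$. Then $\Theta\ge\bar Ae^{-U}/(1+\zeta)$, so
\[
\Theta\wedge3\ \ge\ \bar Ae^{-U}\min\Big\{\frac1{1+\zeta},\frac32\Big\}\ \ge\ \bar A(1-\bar\zeta)-3U .
\]
By \eqref{eq:U}--\eqref{eq:A0} and Step 4,
\begin{align*}
\E[\Theta\wedge3]&\ge\E A-\E|\bar A-A|-\E[A_0\bar\zeta]-\|\bar A-A_0\|_{L^2}\|\bar\zeta\|_{L^2}-3\,\E U\\
&\ge1+hn^{-9/20}-Chn^{-12/25}.
\end{align*}
On the other hand, \eqref{eq:saddle} and the choice of $Z$ give $\E\log(1+h^2(\Theta-1))\le2h^4$. The logarithm is at least $h^2(\Theta\wedge3-1)-4h^4$, so $\E[\Theta\wedge3]\le1+6h^2$. Since $\frac9{20}<\frac{12}{25}$, the two bounds are incompatible for small $h$. None of the constants depends on $p$, $Z$ or $\P'$, so the proof is complete.
\end{proof}

\appendix
\section{Proof of Lemma \ref{lem:filter}}\label{app}

All the filters have $1/(Cnh)\le a\le C/h$, $1/C\le bh^2\le C$ and $|\gamma|\le C$.

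\textit{Step 1: the fast variable.} Extending $X$ by zero, we have $z_t=b\int_{-\infty}^te^{-b(t-s)}(X_t-X_s)\,ds$. The $(\frac12-\kappa)$-H\"older norm of $X$ has all moments, so $\sup|z|=O_*(h)$. Clearly $\|\nabla\bar\omega_t\|^2\le b/2$. It\^o's formula gives
\begin{equation}\label{eq:z}
bz\,dt=dX-dz,\qquad 2bz^2dt=v\,dt+2z\,dX-d(z^2).
\end{equation}
Multiply by $w(v)$ and integrate the last terms by parts. This yields
\begin{equation}\label{eq:avg}
\E\int_0^Twz\,dt=O_*(h^2),\qquad \E\int_0^Twz^2dt=\frac1{2b}\E\int_0^Twv\,dt+O_*(h^3).
\end{equation}

\textit{Step 2: the estimation error.} Put $\mathsf e=m-v+az^2+\gamma z=m-v+O_*(h)$. Then $\mathsf e_0=0$, and \eqref{eq:z} gives
\[
d\mathsf e=-a\mathsf e\,dt+O_*(1)\,dt+\big((2az+\gamma)\sigma-\rho\nu\big)dW-\rb\nu\,dB .
\]
Hence $\mathsf e_t=O_*(h^{1/2})$. It\^o's formula for $w(v)\mathsf e^2$ gives
\[
2a\,\E\int_0^Tw\,\mathsf e^2dt=\E\int_0^Tw\Big(\big((2az+\gamma)\sigma-\rho\nu\big)^2+\rb^2\nu^2\Big)dt+O_*(h^{1/2}).
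\]
Expanding the square and using \eqref{eq:avg} proves \eqref{eq:mse}.

\textit{Step 3: the gradient.} The gradient $\nabla m_t$ is supported on $[0,t)$, where
\[
\nabla m_t(s)=\mathsf y_s-b\int_s^te^{-b(u-s)}\mathsf y_u\,du,\qquad \mathsf y_u=e^{-a(t-u)}(4abz_u+\gamma b).
\]
So $\sup_t\|\nabla m_t\|\le C(ab\sup|z|+b)a^{-1/2}=O_*(h^{-3/2})$. Put $b'=b-a$. The term $\gamma b$ contributes $\gamma b\,(be^{-b(t-s)}-ae^{-a(t-s)})/b'$, which has norm $O(h^{-1})$. The other term contributes
\[
4ab\,e^{-a(t-s)}\Big(z_s-b\int_s^te^{-b'(u-s)}z_u\,du\Big).
\]
By It\^o's formula,
\[
(b+b')\int_s^te^{-b'(u-s)}z_u\,du=z_s-e^{-b'(t-s)}z_t+\int_s^te^{-b'(u-s)}dX_u,
\]
and $b/(b+b')=\frac12+O(h)$. So, up to a term of norm $O_*(h^{-1})$,
\[
\nabla m_t(s)=2ab\,e^{-a(t-s)}(z_s-\mathsf I_{s,t}),\qquad \mathsf I_{s,t}=\int_s^te^{-b'(u-s)}\sigma_u\,dW_u .
\]
We have $w(v_t)-w(v_s)=\sqrt{t-s}\;O_*(1)$ and
\[
\E[(z_s-\mathsf I_{s,t})^2\mid\mathcal F_s]=z_s^2+\frac{v_s}{2b}+O\big(h^3+h^2e^{-2b'(t-s)}\big).
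\]
Therefore
\[
\E\big[w(v_t)\|\nabla m_t\|^2\big]=4a^2b^2\int_0^te^{-2a(t-s)}\,\E\Big[w(v_s)\Big(z_s^2+\frac{v_s}{2b}\Big)\Big]ds+O_*(h^{-5/2}).
\]
Integrating in $t$ and using \eqref{eq:avg} proves \eqref{eq:energy}. \qed

\begin{thebibliography}{99}
\bibitem{AGS} L.~Ambrosio, N.~Gigli and G.~Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. 2nd ed., Birkh\"auser, 2008.
\bibitem{BBBE} J.~Backhoff-Veraguas, D.~Bartl, M.~Beiglb\"ock and M.~Eder. Adapted Wasserstein distances and stability in mathematical finance. \emph{Finance Stoch.} 24, 2020.
\bibitem{BHLS} O.~E.~Barndorff-Nielsen, P.~R.~Hansen, A.~Lunde and N.~Shephard. Designing realized kernels to measure the ex post variation of equity prices in the presence of noise. \emph{Econometrica} 76, 2008.
\bibitem{BDOW} D.~Bartl, S.~Drapeau, J.~Ob\l\'oj and J.~Wiesel. Sensitivity analysis of Wasserstein distributionally robust optimization problems. \emph{Proc. R. Soc. A} 477, 2021.
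\bibitem{BKN} D.~Bartl, M.~Kupper and A.~Neufeld. Duality theory for robust utility maximisation. \emph{Finance Stoch.} 25, 2021.
\bibitem{BNP} D.~Bartl, A.~Neufeld and K.~Park. Sensitivity of robust optimization problems under drift and volatility uncertainty. arXiv:2311.11248.
\bibitem{BW} D.~Bartl and J.~Wiesel. Sensitivity of multiperiod optimization problems in adapted Wasserstein distance. arXiv:2208.05656.
\bibitem{Da} M.~H.~A.~Davis. Option pricing in incomplete markets. In \emph{Mathematics of Derivative Securities}, Cambridge University Press, 1997.
\bibitem{GS} I.~Gilboa and D.~Schmeidler. Maxmin expected utility with non-unique prior. \emph{J. Math. Econom.} 18, 1989.
\bibitem{HM} S.~Herrmann and J.~Muhle-Karbe. Model uncertainty, recalibration, and the emergence of delta--vega hedging. \emph{Finance Stoch.} 21, 2017.
\bibitem{HKS} J.~Hugonnier, D.~Kramkov and W.~Schachermayer. On utility-based pricing of contingent claims in incomplete markets. \emph{Math. Finance} 15, 2005.
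\bibitem{JS} K.~Jane\v{c}ek and S.~E.~Shreve. Asymptotic analysis for optimal investment and consumption with transaction costs. \emph{Finance Stoch.} 8, 2004.
\bibitem{JO} Y.~Jiang and J.~Ob\l\'oj. Sensitivity of causal distributionally robust optimization. arXiv:2408.17109.
\bibitem{Me} R.~C.~Merton. Lifetime portfolio selection under uncertainty: the continuous-time case. \emph{Rev. Econ. Stat.} 51, 1969.
\bibitem{MM} A.~Moreira and T.~Muir. Volatility-managed portfolios. \emph{J. Finance} 72, 2017.
\bibitem{NF} D.~B.~Nelson and D.~P.~Foster. Asymptotic filtering theory for univariate ARCH models. \emph{Econometrica} 62, 1994.
\bibitem{Nu} D.~Nualart. \emph{The Malliavin Calculus and Related Topics}. 2nd ed., Springer, 2006.
\bibitem{OW} J.~Ob\l\'oj and J.~Wiesel. Distributionally robust portfolio maximisation and marginal utility pricing in one period financial markets. \emph{Math. Finance} 31, 2021. arXiv:2105.00935.
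\bibitem{Pe} R.~Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. \emph{ESAIM Control Optim. Calc. Var.} 24, 2018.
\bibitem{Sa} N.~Sauldubois. Higher-order sensitivity analysis of Wasserstein and adapted Wasserstein distributionally robust optimization problems. arXiv:2609.25345.
\bibitem{ST} N.~Sauldubois and N.~Touzi. First-order martingale model risk and semi-static hedging. arXiv:2410.06906.
\bibitem{Se} E.~Sentana. Quadratic ARCH models. \emph{Rev. Econ. Stud.} 62, 1995.
\end{thebibliography}

\end{document}
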